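# Sharp Step Sizes for the Inertial Viscosity Method for General Split Variational Inclusion Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial viscosity method of Pan and Wang averages $N$ forward–backward mappings with weights $\gamma_j$ and step sizes $\lambda_j<2/\|A\|^2$. We ask whether it is enough for the mean step $\sum_j\gamma_j\lambda_j$ to obey this bound. The weights, steps and resolvent parameters are constant along the iteration, and we write $\mu_j=\lambda_j\|A\|^2$. Suppose that the operators on the range space are subdifferentials and that the additional nonexpansive mapping is the identity. Then the answer is yes when all $\mu_j\in[4/3,4]$, and neither endpoint can be improved. For this class, we find the exact region of strong convergence when all $\mu_j\ge 4/3$, give a sufficient condition that also allows shorter steps, and show that the supremum of the usable steps is $(3+\sqrt5)/\|A\|^2$. The iteration mapping need not be quasi-nonexpansive in this region. For arbitrary maximal monotone operators the answer is no, and we find the exact region for all step sizes.

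## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. For a maximal monotone operator $B$ and $\beta>0$, write $J^B_\beta=(I+\beta B)^{-1}$. Given maximal monotone operators $B$ on $\mathcal H_1$ and $K$ on $\mathcal H_2$, the split variational inclusion problem asks for $x$ with $0\in Bx$ and $0\in KAx$. In 2012, Byrne et al. [1] solved it by the iteration

$$x_{n+1}=J_\beta^{B}\big[x_n-\lambda A^*(I-J_\beta^{K})Ax_n\big],\qquad 0<\lambda<2/\|A\|^2 .$$

In 2014, Kazmi and Rizvi [2] added a viscosity term and a fixed point constraint.

In 2023, Pan and Wang [3] considered maximal monotone operators $B_1,\dots,B_N$ and $K_1,\dots,K_N$, with solution set

$$\Gamma=\{x\in\mathcal H_1:\ 0\in B_jx\ \text{ and }\ 0\in K_jAx\ \text{ for all } j\}.$$

Let $f$ be a contraction with coefficient $\rho<1$ and let $S$ be nonexpansive. With constant weights, steps and resolvent parameters, their method reads

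$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big[\delta_nWz_n+(1-\delta_n)SWz_n\big],\end{cases}\tag{1}$$

where

$$W=\sum_{j=1}^N\gamma_jT_j,\qquad T_j=J_{\beta_j}^{B_j}\big[I-\lambda_jA^*(I-J_{\beta_j}^{K_j})A\big].$$

Throughout, $N\ge2$, $\gamma_j,\lambda_j,\beta_j>0$ and $\sum_j\gamma_j=1$. The other parameters are as in [3]:

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\delta_n$ stays in a compact subset of $(0,1)$.
- **(C2)** $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, where $\theta>0$, $0<\epsilon_n=o(\alpha_n)$ and $\epsilon_n/0=\infty$.

Put $\mu_j=\lambda_j\|A\|^2$ and $\bar\mu=\sum_j\gamma_j\mu_j$. Pan and Wang require $\mu_j<2$ for every $j$. However, their Lemma 6 identifies a nonempty $\Gamma$ with the common fixed points of the $T_j$ for steps of any length, and (1) uses only the average of the $T_j$. This suggests a question.

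> *Can short steps in some of the mappings $T_j$ pay for long steps in the others? In particular, is $\bar\mu<2$ enough?*

The closest earlier results concern conically averaged mappings. For $\mu_j<4$, the mapping $T_j$ is conically $2/(4-\mu_j)$-averaged, which underlies the relaxed forward–backward methods of [4,5]. By the rule for convex combinations of Bartz, Dao and Phan [4] and Cegielski [6], $W$ is averaged when all $\mu_j<4$ and $\sum_j\gamma_j/(4-\mu_j)<1/2$. Cegielski also showed that the constant for a single composition is optimal. We prove in Theorem 3 that the exact condition for general monotone operators is

$$\max_j\mu_j<4,\qquad \sum_j\frac{\gamma_j}{4-\mu_j}\le\frac12,\qquad \bar\mu<2. \tag{H}$$

Our main result is that the region becomes strictly larger when $S=I$ and each $K_j$ is the subdifferential of a proper lower semicontinuous convex function. The $B_j$ remain arbitrary. We call this the *subdifferential class*. It contains the split feasibility and split minimization problems. Consider the following condition.

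- **(Q)** Either all $\mu_j\le4$; or exactly one $\mu_j$ exceeds $4$, all the others are smaller than $4$, and $\sum_j\gamma_j/(4-\mu_j)\le0$.

For the subdifferential class, Theorems 1 and 2 give

$$\text{(Q) and }\sum_j\gamma_j\max\{\mu_j,1+\tfrac{\mu_j}{4}\}<2\ \Longrightarrow\ \text{(1) always converges strongly}\ \Longrightarrow\ \text{(Q) and }\sum_j\gamma_j\max\{\mu_j,1\}<2 .$$

When all $\mu_j\ge4/3$, both sides reduce to (Q) and $\bar\mu<2$.

A comparable gain from subdifferential structure was found for Douglas–Rachford splitting by Nilsson, Åkerman and Giselsson [7] and Santamaria [8]. As in those papers, averagedness is not available here. We use instead the multipliers of Zames and Falb [9] and Willems and Brockett [10], which Lessard, Recht and Packard [11] applied to optimization algorithms. We combine them with the homotopy argument of Megretski and Rantzer [12] and the storage functions of Willems [13]. The main new ingredient is Lemma 5, which gives explicit multipliers for the whole region of Theorem 1.

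## 2. Preliminaries

We use the following facts from [14].

- The resolvents of maximal monotone operators are exactly the firmly nonexpansive mappings defined on the whole space.
- If $J$ is firmly nonexpansive, then so is $I-J$, and $2J-I$ is nonexpansive.
- If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.
- If $K$ is a subdifferential, then $I-J_\beta^K$ is the gradient of a convex function.
- A convex function $G$ with $\mu$-Lipschitz gradient satisfies

$$G(x')\ge G(x)+\langle\nabla G(x),x'-x\rangle+\tfrac1{2\mu}\|\nabla G(x')-\nabla G(x)\|^2. \tag{2}$$

**Definition 1.** The pair $(\gamma,\mu)$ is *admissible* for a class of problems if (1) converges strongly to the unique point $\omega^\dagger=P_{Fix(S)\cap\Gamma}f(\omega^\dagger)$ for every problem in the class with $Fix(S)\cap\Gamma\neq\emptyset$. This is required for every contraction $f$, all $\beta_j>0$, all $x_0,x_1$, and all parameters satisfying (C1) and (C2).

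Fix $z\in\Gamma$ and move the origin to $z$. Thus we set $J_jy=J^{B_j}_{\beta_j}(y+z)-z$ and $F_jx=\lambda_jA^*(I-J^{K_j}_{\beta_j})A(x+z)$. In these coordinates $W=\sum_j\gamma_jJ_j(I-F_j)$, and the following holds.

- **(P)** $J_j$ is firmly nonexpansive, $J_j0=F_j0=0$, and $\langle F_jx-F_jx',x-x'\rangle\ge\|F_jx-F_jx'\|^2/\mu_j$ for all $x,x'$.

In the subdifferential class we also have the following.

- **(G)** $F_j=\nabla G_j$, where $G_j$ is convex and $G_j(0)=0$.

Put $F=\sum_j\gamma_jF_j$. With a point $x$ we associate

$$a_j=F_jx,\quad y_j=x-a_j,\quad u_j=J_jy_j,\quad b_j=y_j-u_j,\quad q_j=2u_j-y_j,\quad v_j=x-u_j,$$

and $h_j=\langle x-a_j/\mu_j,a_j\rangle$. The symbols $a,y,q,v,h$ denote the $\gamma$-weighted means. Hence $v=x-Wx$ and $q=2Wx-y$. By (P), $h_j\ge0$ and $\|q_j\|\le\|y_j\|$.

Define the quadratic form

$$\Phi(a_1,\dots,a_N)=\|a\|^2+\sum_j\gamma_j\Big(\frac4{\mu_j}-1\Big)\|a_j\|^2 .$$

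Expanding the squares gives

$$\|2x-y\|^2=\sum_j\gamma_j\|y_j\|^2+4h+\Phi(a_1,\dots,a_N). \tag{3}$$

This identity holds for arbitrary vectors $x,a_j$. It also holds in a complex Hilbert space if we take the real part in the definition of $h_j$.

The first lemma is a variant of a lemma of He and Yang [15].

**Lemma 1.** *Let $s_n,D_n\ge0$ and $\tau_n\in(0,1)$, with $\tau_n\to0$ and $\sum_n\tau_n=\infty$. Let $\{\chi_n\}$ be bounded above, and suppose that*

$$s_{n+1}\le(1-\tau_n)s_n+\tau_n\chi_n-D_n.$$

*If $\limsup_k\chi_{n_k}\le0$ along every subsequence with $D_{n_k}\to0$, then $s_n\to0$.*

**Proof.** Put $\chi_n'=\chi_n-D_n/\tau_n$. If $\chi'_{n_k}\ge\varepsilon>0$ along a subsequence, then $D_{n_k}\le\tau_{n_k}\chi_{n_k}\to0$ and $\chi_{n_k}\ge\varepsilon$, a contradiction. Thus $s_{n+1}\le(1-\tau_n)s_n+\tau_n\chi'_n$ with $\limsup_n\chi'_n\le0$. By Xu's lemma [16], this forces $s_n\to0$. $\square$

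**Lemma 2.** *The form $\Phi$ is positive semidefinite if and only if (Q) holds. If (Q) holds and $\sum_j\gamma_j\max\{\mu_j,1\}<2$, then all $\mu_j<3+\sqrt5$.*

**Proof.** The matrix of $\Phi$ is $D+\gamma\gamma^{\mathsf T}$, where $D=\operatorname{diag}(\gamma_j(4-\mu_j)/\mu_j)$. It is positive semidefinite if all $\mu_j\le4$. Now let $\mu_1>4$.

If also $\mu_2\ge4$, then $\Phi(1/\gamma_1,-1/\gamma_2,0,\dots,0)<0$. If all the other $\mu_j$ are smaller than $4$, then $\Phi$ is positive definite on a hyperplane. It is therefore positive semidefinite exactly when its determinant is nonnegative. This determinant is

$$\det D\,\Big(1+\sum_j\frac{\gamma_j\mu_j}{4-\mu_j}\Big)=4\det D\sum_j\frac{\gamma_j}{4-\mu_j},$$

and $\det D<0$. This proves the first claim.

If $\mu_1>4$, then (Q) gives $\gamma_1/(\mu_1-4)>(1-\gamma_1)/4$, and the second hypothesis gives $\gamma_1(\mu_1-2)<1-\gamma_1$. Hence $(\mu_1-4)(\mu_1-2)<4$, so $\mu_1<3+\sqrt5$. $\square$

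The next lemma extends [3, Lemma 6] from the mappings $T_j$ to their average.

**Lemma 3.** *Assume (P), (Q) and $\bar\mu<2$. There is a constant $C$, depending only on $(\gamma,\mu)$, such that*

$$\|a_j\|+\|b_j\|\le C\|x\|^{3/4}\|x-Wx\|^{1/4}\quad\text{for all $x$ and $j$}. \tag{4}$$

*Consequently, if $x_n\rightharpoonup x^*$ and $x_n-Wx_n\to0$, then $x^*\in\Gamma$.*

**Proof.** Let $x\ne0$. Divide all the associated vectors by $\|x\|$, so that $\|x\|=1$ and all of them are bounded in terms of $\mu$. Put $\varepsilon=\|v\|$. Since $q=2x-y-2v$, identity (3) gives

$$\Phi+4h+\sum_j\gamma_j(\|y_j\|^2-\|q_j\|^2)+\sum_j\gamma_j\|q_j-q\|^2=\|2x-y\|^2-\|q\|^2=O(\varepsilon).$$

Every term on the left is nonnegative. Hence $\Phi=O(\varepsilon)$, $h_j=O(\varepsilon)$ and $\|y_j\|^2=\|q\|^2+O(\sqrt\varepsilon)$. We also have

$$\|y_j\|^2=1-2h_j+(1-2/\mu_j)\|a_j\|^2. \tag{5}$$

Some $\mu_k$ is smaller than $2$, and then $\|y_k\|\le1$. Therefore $\|y_j\|^2\le1+O(\sqrt\varepsilon)$ for all $j$. By (5), $\|a_j\|^2=O(\sqrt\varepsilon)$ whenever $\mu_j>2$. If $\mu_j\le2$, then

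$$\gamma_j\|a_j\|^2\le\Phi+\sum_{\mu_k>4}\gamma_k\|a_k\|^2=O(\sqrt\varepsilon).$$

Finally, firm nonexpansiveness gives

$$\sum_j\gamma_j\|b_j\|^2\le\sum_j\gamma_j(\|y_j\|^2-\|u_j\|^2)\le1+O(\sqrt\varepsilon)-\|x-v\|^2=O(\sqrt\varepsilon).$$

This proves (4).

For the last claim, (4) gives $F_jx_n\to0$ and $(I-J_j)(x_n-F_jx_n)\to0$. Moreover,

$$\lambda_j\|(I-J^{K_j}_{\beta_j})A(x_n+z)\|^2\le\langle F_jx_n,x_n\rangle\to0.$$

Demiclosedness, applied to both resolvents, shows that $x^*\in\Gamma$. $\square$

For $\{x_n\}\in\ell^2(\mathbb Z;\mathcal H_1)$, put $\hat x=\sum_nx_n\zeta^{-n}$, where $\zeta=e^{\mathrm i\varphi}$. This function takes values in the complexification of $\mathcal H_1$, whose inner product is taken linear in the first argument. The transform of $\{x_{n+1}\}$ is $\zeta\hat x$. The vectors associated with the points $x_n$ also form square-summable sequences, with transforms $\hat a_j,\hat y_j,\hat q_j$. We write $\int$ for the mean over the unit circle.

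Call $\Pi=\sum_k\pi_k\zeta^k$ a *multiplier* if its coefficients are real and absolutely summable, $\pi_k\le0$ for $k\ne0$, and $\Pi(1)\ge0$. The following inequalities go back to [9,10].

**Lemma 4.** *Assume (P) and (G). For every multiplier $\Pi$ and every $\{x_n\}\in\ell^2(\mathbb Z;\mathcal H_1)$,*

$$\int\operatorname{Re}\big[\Pi\,\langle\hat x-\hat a_j/\mu_j,\hat a_j\rangle\big]\ge0 .$$

*If also $\pi_k=\pi_{-k}$ for all $k$, then $\int\Pi\,(\|\hat y_j\|^2-\|\hat q_j\|^2)\ge0$.*

**Proof.** A multiplier is a nonnegative combination of $1$ and the functions $1-\zeta^k$. For $\Pi=1$, both claims follow from (P) and Parseval's identity.

Put $d(x)=x-F_jx/\mu_j$ and $\psi(x)=G_j(x)-\|F_jx\|^2/(2\mu_j)$. Inequality (2) can be rewritten as

$$\langle F_jx,d(x)-d(x')\rangle\ge\psi(x)-\psi(x').$$

Take $(x,x')=(x_n,x_{n+k})$ and sum over $n$. The right side sums to zero because $\psi(x_n)=O(\|x_n\|^2)$. This proves the first claim for $1-\zeta^k$.

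For the second claim it suffices to treat $\Pi=|1-\zeta^k|^2$. This case follows from the nonexpansiveness of $2J_j-I$. $\square$

We now come to the central estimate. Put $c_j=\max\{\mu_j,1+\mu_j/4\}$.

**Lemma 5.** *Assume (P), (G), (Q) and $m:=2-\sum_j\gamma_jc_j>0$. There are $\kappa,C_0>0$, depending only on $(\gamma,\mu)$, such that the function*

$$\sigma(x,x')=\langle x'-Wx,\,x+Fx\rangle+C_0\|x'-Wx\|^2-\kappa\|x-Wx\|^2$$

*satisfies $\sum_n\sigma(x_n,x_{n+1})\ge0$ for every $\{x_n\}\in\ell^2(\mathbb Z;\mathcal H_1)$.*

**Proof.** Let $e_n=x_{n+1}-Wx_n$. In Steps 1 and 2 we fix $\zeta$ and drop the hats. Thus $y_j=x-a_j$ and $q=2\zeta x-y-2e$. Put

$$t=\frac{1-\cos\varphi}2,\qquad s=\sin\varphi,\qquad \langle y,x\rangle=\tau_1+\mathrm i\tau_2,\qquad h_j=\operatorname{Re}\langle x-a_j/\mu_j,a_j\rangle .$$

Then $\operatorname{Re}\langle y,\zeta x\rangle=(1-2t)\tau_1+s\tau_2$ and $\operatorname{Im}\langle x,a\rangle=\tau_2$.

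*Step 1.* By (3), Lemma 2 and convexity of the squared norm,

$$\begin{aligned}E_1&:=\frac14\sum_j\gamma_j(\|y_j\|^2-\|q_j\|^2)+h\le\frac14\big(\|2x-y\|^2-\|q\|^2\big)\\ &\le-2t\tau_1+s\tau_2+\operatorname{Re}\langle e,2\zeta x-y\rangle .\end{aligned}\tag{6}$$

*Step 2.* Let $r_j=\max\{\mu_j-1,\,1-\mu_j/2\}$. By Lemma 2, $r_j\in[1/3,6]$. We have

$$\frac{\|y_j\|^2}{2r_j}+\frac{r_j}2\|x\|^2+2h_j-\operatorname{Re}\langle y_j,x\rangle=\frac{(1-r_j)^2}{2r_j}\|x\|^2+\Big(3-\frac1{r_j}\Big)\operatorname{Re}\langle a_j,x\rangle-\Big(\frac2{\mu_j}-\frac1{2r_j}\Big)\|a_j\|^2 .$$

After completing the square, the right side becomes

$$2(\mu_j-1)\|x\|^2-\frac{3\mu_j-4}{2\mu_j(\mu_j-1)}\|a_j-\mu_jx\|^2\qquad\text{if }\mu_j\ge\tfrac43,$$

$$\frac{\mu_j}2\|x\|^2-\frac{4-3\mu_j}{\mu_j(2-\mu_j)}\Big\|a_j-\frac{\mu_j}2x\Big\|^2\qquad\text{if }\mu_j\le\tfrac43 .$$

In both cases it is at most $2(c_j-1)\|x\|^2$. Since $\|q_j\|^2/(2r_j)+r_j\|x\|^2/2\ge\operatorname{Re}\langle q_j,\zeta x\rangle$, we obtain

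$$\begin{aligned}E_2&:=\sum_j\frac{\gamma_j}{2r_j}(\|y_j\|^2-\|q_j\|^2)+2h\le\tau_1+2(1-m)\|x\|^2-\operatorname{Re}\langle q,\zeta x\rangle\\ &=2(1-t)\tau_1+s\tau_2-2m\|x\|^2+2\operatorname{Re}\langle e,\zeta x\rangle .\end{aligned}\tag{7}$$

Now form $(1-t)E_1+tE_2-s\tau_2$. Both $\tau_1$ and $\tau_2$ cancel from its upper bound. With

$$M=1+t+\mathrm is,\qquad L_j=1+\nu_jt,\qquad \nu_j=\frac2{r_j}-1\in\Big[-\frac23,5\Big],$$

the result is

$$\sum_j\gamma_j\Big\{\frac{L_j}4(\|y_j\|^2-\|q_j\|^2)+\operatorname{Re}\big[M\langle x-a_j/\mu_j,a_j\rangle\big]\Big\}\le-2mt\|x\|^2+\operatorname{Re}\langle e,2\zeta x-(1-t)y\rangle. \tag{8}$$

*Step 3.* The function $M$ is not a multiplier, and $L_j$ need not be one. One positive weight repairs all of them. Let

$$R=\frac1{1+8t}=\frac13\sum_k2^{-|k|}\zeta^k,\qquad \Omega=13-12R .$$

Then $1\le\Omega\le1+96t$.

Since $RL_j=\nu_j/8+(1-\nu_j/8)R$, the coefficient of $\zeta^k$ in $\Omega L_j$ is $-3\nu_j-2$ for $k=\pm1$, and $-4(1-\nu_j/8)2^{-|k|}$ for $|k|\ge2$. These numbers are nonpositive.

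Since $M=\frac32+\frac14\zeta-\frac34\zeta^{-1}$, the coefficient of $\zeta^k$ in $RM$ is $\frac{13}{24}2^{-k}$ for $k\ge1$, and $\frac1{24}2^{k}$ for $k\le-1$. So the coefficient of $\zeta^k$ in $\Omega M$ is zero for $k=1$ and negative for every other $k\ne0$.

Both $\Omega L_j$ and $\Omega M$ equal $1$ at $\zeta=1$. Hence they are multipliers, and $\Omega L_j$ has even coefficients.

*Step 4.* Multiply (8) by $\Omega$ and integrate. By Lemma 4,

$$2m\int t\|\hat x\|^2\le\int\operatorname{Re}\big\langle\hat e,\ \Omega\,(2\zeta\hat x-(1-t)\hat y)\big\rangle .$$

Since $|\zeta-1|=2\sqrt t$,

$$\big\|\Omega(2\zeta\hat x-(1-t)\hat y)-(2\hat x-\hat y)\big\|\le C\sqrt t\,(\|\hat x\|+\|\hat y\|)$$

with an absolute constant $C$. Put $\Delta^2=\sum_n\|x_{n+1}-x_n\|^2=4\int t\|\hat x\|^2$. As $\bar\mu<2$, the mapping $I-F$ is $3$-Lipschitz, so $4\int t\|\hat y\|^2\le9\Delta^2$. Therefore

$$\frac m2\Delta^2\le\sum_n\langle e_n,x_n+Fx_n\rangle+2C\Delta\Big(\sum_n\|e_n\|^2\Big)^{1/2}.$$

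Young's inequality and $\|x_n-Wx_n\|^2\le2\|x_{n+1}-x_n\|^2+2\|e_n\|^2$ give the claim with $\kappa=m/8$. $\square$

The next lemma provides a substitute for the squared distance to a solution.

**Lemma 6.** *Under the assumptions of Lemma 5, the following hold.*

*(i) For $\rho\in[0,1)$ there are $\bar\alpha\in(0,1)$ and $C_1>0$, depending only on $\gamma,\mu,\rho$, with this property. If $0<\alpha\le\bar\alpha$, $\|p\|\le\rho\|x\|$, $d\in\mathcal H_1$ and $x'=(1-\alpha)Wx+\alpha(p+d)$, then*

$$\sigma(x,x')\le-\frac{(1-\rho)\alpha}2\|x\|^2-\frac\kappa2\|x-Wx\|^2+\alpha\langle d,x+Fx\rangle+C_1\alpha^2\|d\|^2 .$$

*(ii) There are $c_0>0$ and $V:\mathcal H_1\to\mathbb R$ such that, for all $x,x'$,*

$$c_0\|x\|^2\le V(x)\le C_0\|x\|^2,\qquad V(x')\le V(x)+\sigma(x,x').$$

**Proof.** (i) We have $x'-Wx=\alpha(p-Wx+d)$ and $\|p-Wx\|\le C\|x\|$. Also,

$$\langle p-Wx,x\rangle\le-(1-\rho)\|x\|^2+\|v\|\|x\|.$$

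By (4), for every $\eta>0$ there is $C_\eta$ with $\|Fx\|\le\eta\|x\|+C_\eta\|v\|$. Taking $\eta$ small and using Young's inequality, we get

$$\langle p-Wx,x+Fx\rangle\le-\tfrac34(1-\rho)\|x\|^2+C'\|v\|^2 .$$

Since $\|x'-Wx\|^2\le2\alpha^2(C^2\|x\|^2+\|d\|^2)$, the claim holds for all small $\alpha$.

(ii) Let $\alpha_0$ be the number $\bar\alpha$ for $\rho=0$, and put $c_0=\alpha_0/4$. Part (i) with $p=0$ and Young's inequality give

$$\sigma(x,x')\le-c_0\|x\|^2+C_2\|x'-(1-\alpha_0)Wx\|^2\quad\text{for all }x,x'. \tag{9}$$

For $\vartheta\in[0,1]$, put $W_\vartheta=(1-\alpha_0)\vartheta W$. We first show that every orbit of $W_1$ is square summable.

Replacing $J_j$ by $\vartheta J_j$ preserves (P) and replaces $W$ by $\vartheta W$. So Lemma 5 and (9) apply to $\vartheta W$ with the same constants. With $L=(C_2/c_0)^{1/2}$, they give

$$\|x\|_{\ell^2}\le L\|\xi\|_{\ell^2}\quad\text{whenever } x\in\ell^2(\mathbb Z;\mathcal H_1)\text{ and } x_{n+1}=W_\vartheta x_n+\xi_n . \tag{10}$$

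Call $\vartheta$ *stable* if, for every square-summable $\{\xi_n\}_{n\ge0}$, the solution of this recursion with $x_0=0$ is square summable. Clearly $0$ is stable.

Let $\vartheta$ be stable, let $L_W>0$ be a Lipschitz constant of $W$, and let $\vartheta'\in[0,1]$ satisfy $|\vartheta'-\vartheta|\le1/(2LL_W)$. Let $\{x_n\}$ solve the recursion for $\vartheta'$ with input $\xi$, and put $X_k^2=\sum_{n\le k}\|x_n\|^2$. Up to time $k$, this sequence agrees with the solution for $\vartheta$ whose input is $\xi_n+(W_{\vartheta'}-W_\vartheta)x_n$ for $n<k$ and zero afterwards. By (10),

$$X_k\le L\|\xi\|_{\ell^2}+X_k/2.$$

Hence $\vartheta'$ is stable. After finitely many steps we find that $1$ is stable. An input supported at $n=0$ now shows that every orbit of $W_1$ is square summable.

Define

$$V(x)=\inf\Big\{\sum_{n=0}^{k-1}\sigma(x_n,x_{n+1}):\ k\ge1,\ x_0=0,\ x_k=x\Big\}.$$

Then $V(x)\le\sigma(0,x)=C_0\|x\|^2$. Appending a point to a path gives $V(x')\le V(x)+\sigma(x,x')$.

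Finally, extend any path from $0$ to $x$ by zeros on the left and by the $W_1$-orbit of $x$ on the right. By Lemma 5, the total sum of $\sigma$ is nonnegative. By (9), the orbit contributes at most $-c_0\|x\|^2$. Hence $V(x)\ge c_0\|x\|^2$. $\square$

For the counterexamples we take $\mathcal H_1=\mathcal H_2=\mathbb R^2=\mathbb C$ and $A=I$. A *planar feasibility problem* is one in which $B_j$ and $K_j$ are the normal cones of real linear subspaces $\mathcal C_j$ and $\mathcal Q_j$. Then $T_j=P_{\mathcal C_j}[I-\mu_j(I-P_{\mathcal Q_j})]$ and $0\in\Gamma$.

**Lemma 7.** *(i) Let $a_j,q_j\in\mathbb C$ satisfy $|a_j|^2=\mu_j\operatorname{Re}a_j$ and $|q_j|=|y_j|$, where $y_j=1-a_j$. Then some planar feasibility problem has $T_j1=(y_j+q_j)/2$ for all $j$. In particular, if $\Lambda\in\mathbb R$ and $|2\Lambda-y|=\sum_j\gamma_j|y_j|>0$, then $\Lambda$ is an eigenvalue of $W$ for some such problem.*

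*(ii) Let $W$ and $S$ be linear on $\mathbb R^2$ and let $\delta_n=\delta$. Suppose that $U=(\delta I+(1-\delta)S)W$ has an eigenvalue $\Lambda\in\mathbb C$ with $|\Lambda|>1$ or $\Lambda=-1$. Then (1) diverges for some constant $f$, some initial points and some parameters satisfying (C1) and (C2).*

**Proof.** (i) Put $u_j=(y_j+q_j)/2$, $\mathcal Q_j=(\mathbb Ra_j)^\perp$ and $\mathcal C_j=\mathbb Ru_j$. Then $\mu_j(I-P_{\mathcal Q_j})1=a_j$. Also $P_{\mathcal C_j}y_j=u_j$, because $y_j-u_j\perp u_j$. For the last claim, take $q_j=|y_j|(2\Lambda-y)/|2\Lambda-y|$.

(ii) Choose a real-linear $\psi:\mathbb R^2\to\mathbb C$ of norm one with $\psi U=\Lambda\psi$, real-valued if $\Lambda=-1$. If $f\equiv u$, then $\xi_n=\psi(x_n)$ satisfies

$$\xi_{n+1}=\alpha_n\psi(u)+(1-\alpha_n)\Lambda(\xi_n+\varepsilon_n'),\qquad|\varepsilon'_n|\le\epsilon_n .$$

If $|\Lambda|>1$, take $u=0$, $\epsilon_n\le1$ and $\inf_n(1-\alpha_n)|\Lambda|>1$. Then $|\xi_n|\to\infty$ when $|\xi_1|$ is large.

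If $\Lambda=-1$, take $\psi(u)=1$. Let $\alpha_n=2/(n+3)$ for odd $n$ and $\alpha_n=1/(n+3)$ for even $n$. Then $X_n=(-1)^n\xi_n-\frac13$ satisfies

$$X_{n+2}=\big(1-3/n+o(1/n)\big)X_n+o(1/n).$$

Thus $X_n\to0$, and $\{\xi_n\}$ diverges. $\square$

## 3. Main Results

**Theorem 1.** *Let $B_1,\dots,B_N$ be maximal monotone, and let $K_1,\dots,K_N$ be subdifferentials of proper lower semicontinuous convex functions. Let $\Gamma\ne\emptyset$ and $S=I$. Assume (C1), (C2), (Q) and*

$$\sum_{j=1}^N\gamma_j\max\Big\{\mu_j,\ 1+\frac{\mu_j}4\Big\}<2. \tag{11}$$

*Then the sequence (1) converges strongly to $\omega^\dagger=P_\Gamma f(\omega^\dagger)$.*

**Proof.** The set $\Gamma$ is closed and convex, so the contraction $P_\Gamma f$ has a unique fixed point $\omega^\dagger$. Move the origin to $\omega^\dagger$. Then $\langle f(0),x^*\rangle\le0$ for all $x^*\in\Gamma$. Write

$$x_{n+1}=(1-\alpha_n)Wx_n+\alpha_n(p_n+d_n),$$

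where

$$p_n=f(x_n)-f(0),\qquad d_n=f(0)+\frac{1-\alpha_n}{\alpha_n}(Wz_n-Wx_n).$$

We have $\|p_n\|\le\rho\|x_n\|$. Since $W$ is Lipschitz and $\|z_n-x_n\|\le\epsilon_n$, we also have $d_n\to f(0)$.

Put $V_n=V(x_n)$ and $c=(1-\rho)/(2C_0)$. By Lemma 6, for all large $n$,

$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_n\chi_n-\frac\kappa2\|x_n-Wx_n\|^2, \tag{12}$$

where $\chi_n=\langle d_n,x_n+Fx_n\rangle+C_1\alpha_n\|d_n\|^2$.

Since $\{d_n\}$ is bounded and $\|x_n\|^2\le V_n/c_0$, there is a constant $C_3$ with $\chi_n\le cV_n/2+C_3$. So (12) gives $V_{n+1}\le\max\{V_n,2C_3/c\}$ for large $n$. Hence $\{x_n\}$ and $\{\chi_n\}$ are bounded.

Suppose that $x_{n_k}-Wx_{n_k}\to0$ along a subsequence. By Lemma 3, $Fx_{n_k}\to0$ and every weak cluster point of $\{x_{n_k}\}$ lies in $\Gamma$. Therefore

$$\limsup_k\chi_{n_k}=\limsup_k\langle f(0),x_{n_k}\rangle\le0 .$$

Lemma 1, applied to (12), gives $V_n\to0$. Hence $x_n\to0$. $\square$

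**Theorem 2.** *If $(\gamma,\mu)$ is admissible for planar feasibility problems with $S=I$, then (Q) holds and $\sum_j\gamma_j\max\{\mu_j,1\}<2$.*

*Consequently, if all $\mu_j\ge4/3$, then $(\gamma,\mu)$ is admissible for the subdifferential class if and only if (Q) holds and $\bar\mu<2$.*

**Proof.** Take $\mathcal Q_j=\{0\}$ for all $j$. Take $\mathcal C_j=\mathbb C$ if $\mu_j\ge1$, and $\mathcal C_j=\{0\}$ otherwise. Then

$$W=\Big(1-\sum_j\gamma_j\max\{\mu_j,1\}\Big)I,$$

and Lemma 7(ii) shows that the sum must be smaller than $2$.

Suppose that (Q) fails. By Lemma 2, $\Phi(k)<0$ for some $k\in\mathbb R^N$. For small $\varepsilon>0$, put

$$a_j=\frac{\mu_j}2\big(1-e^{-2\mathrm i\varepsilon k_j/\mu_j}\big)=\mathrm i\varepsilon k_j+O(\varepsilon^2).$$

Then $|a_j|^2=\mu_j\operatorname{Re}a_j$, so $h_j=0$ at $x=1$. By (5), $|y_j|=1+O(\varepsilon^2)$. Hence $r=\sum_j\gamma_j|y_j|$ satisfies $r^2=\sum_j\gamma_j|y_j|^2+O(\varepsilon^4)$. Identity (3) now gives

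$$|2-y|^2=r^2+\varepsilon^2\Phi(k)+O(\varepsilon^3)<r^2 .$$

So $|2\Lambda-y|=r$ for some real $\Lambda>1$. By Lemma 7, the pair is not admissible.

If all $\mu_j\ge4/3$, then (11) is the condition $\bar\mu<2$. Thus the last claim follows from Theorem 1. $\square$

We next treat general operators. When the middle inequality in (H) is strict, $W$ is averaged by [4,6], and the sufficiency below is then standard. The new parts are the boundary case and the necessity.

**Theorem 3.** *The pair $(\gamma,\mu)$ is admissible for arbitrary maximal monotone $B_j,K_j$ and nonexpansive $S$ if and only if (H) holds. Condition (H) is already necessary for each of the following classes:*

*(a) maximal monotone operators in the plane with $S=I$;*

*(b) planar feasibility problems with $S$ a rotation.*

**Proof.** *Sufficiency.* Move the origin to $\omega^\dagger$. Put $\eta_j=2/(4-\mu_j)$ and $\bar\eta=\sum_j\gamma_j\eta_j\le1$. From $v_j=a_j+b_j$ and $x=u_j+v_j$ we get

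$$2\langle v_j,x\rangle=\frac{\|v_j\|^2}{\eta_j}+2R_j,\qquad R_j=h_j+\langle b_j,u_j\rangle+\frac1{\mu_j}\Big\|a_j-\frac{\mu_j}2v_j\Big\|^2. \tag{13}$$

All three terms of $R_j$ are nonnegative. Averaging (13) gives

$$\|x\|^2-\|Wx\|^2=\Big(\frac1{\bar\eta}-1\Big)\|v\|^2+\sum_j\frac{\gamma_j}{\eta_j}\Big\|v_j-\frac{\eta_j}{\bar\eta}v\Big\|^2+2\sum_j\gamma_jR_j\ge0. \tag{14}$$

Suppose that the left side of (14) tends to zero along a bounded sequence of points. Then $h_j$, $R_j$, $a_j-\mu_jv_j/2$ and $v_j-\eta_jv/\bar\eta$ tend to zero. By (13),

$$h_j=\frac{\mu_j}2\langle x,v_j\rangle-\frac{\mu_j}4\|v_j\|^2+o(1)=\frac{\mu_j}4\Big(\frac1{\eta_j}-1\Big)\|v_j\|^2+o(1).$$

Choose $j$ with $\mu_j<2$, so that $\eta_j<1$. It follows that $v_j\to0$, and hence $v\to0$.

Let $U_n=(\delta_nI+(1-\delta_n)S)W$. These mappings are uniformly Lipschitz, and

$$\|U_nx\|^2\le\|Wx\|^2-\delta_n(1-\delta_n)\|Wx-SWx\|^2 .$$

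As in Theorem 1, $x_{n+1}=(1-\alpha_n)U_nx_n+\alpha_n(p_n+d_n)$, with $\|p_n\|\le\rho\|x_n\|$ and $d_n\to f(0)$. Thus $\|x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n\|+\alpha_n\|d_n\|$, and $\{x_n\}$ is bounded. Moreover,

$$\|x_{n+1}\|^2\le\big(1-(1-\rho^2)\alpha_n\big)\|x_n\|^2+2\alpha_n\langle d_n,x_{n+1}\rangle-D_n,$$

where $D_n=(1-\alpha_n)(\|x_n\|^2-\|U_nx_n\|^2)\ge0$.

Along a subsequence with $D_n\to0$, the estimates above give $x_n-Wx_n\to0$ and $Wx_n-SWx_n\to0$. Hence also $x_{n+1}-x_n\to0$. By Lemma 3 and demiclosedness, the weak cluster points of this subsequence lie in $Fix(S)\cap\Gamma$. So $\limsup\langle d_n,x_{n+1}\rangle\le0$ along it, and Lemma 1 gives $x_n\to0$.

*Necessity.* By Theorem 2, $\bar\mu<2$ is necessary for both classes. Suppose that one of the other two conditions in (H) fails. Then there is $k\in\mathbb R^N$ with

$$\Big(\sum_j\gamma_jk_j\Big)^2>\frac12\sum_j\gamma_j(4-\mu_j)k_j^2 . \tag{15}$$

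Indeed, take the $j$th coordinate vector if some $\mu_j\ge4$, and $k_j=1/(4-\mu_j)$ otherwise.

For $|\varphi|<\pi$, multiplication by $(1+e^{\mathrm i\varphi})/2$ is the resolvent of the skew operator of multiplication by $-\mathrm i\tan(\varphi/2)$. Let $\beta_j=1$. Use $\varphi=\varepsilon k_j$ for $K_j$ and $\varphi=(2-\mu_j)\varepsilon k_j$ for $B_j$. Then $T_j$ is multiplication by

$$\frac{1+e^{\mathrm i(2-\mu_j)\varepsilon k_j}}2\Big[1-\frac{\mu_j}2\big(1-e^{\mathrm i\varepsilon k_j}\big)\Big]=1+\mathrm i\varepsilon k_j-\frac{4-\mu_j}4\varepsilon^2k_j^2+O(\varepsilon^3).$$

By (15), $|W1|>1$ for small $\varepsilon>0$. Lemma 7(ii) settles case (a).

By Lemma 7(i), the same values $T_j1$ occur for a planar feasibility problem. Choose a rotation $S$ with $SW1=|W1|$. Then $SW$ has an eigenvalue greater than $1$. For small $\delta$, the spectral radius of $(\delta I+(1-\delta)S)W$ also exceeds $1$. This settles case (b). $\square$

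**Remark 1.** For $0<\mu<4$ we have $\max\{\mu,1+\mu/4\}\le4/(4-\mu)$, with equality only at $\mu=2$. So the region of Theorem 1 contains the region (H). At each of its points outside (H), the last proof gives a planar feasibility problem for which $W$ is not quasi-nonexpansive.

We can now answer the question about the mean step.

**Corollary 1.** *Let $\mathcal I\subset(0,\infty)$ be an interval with $2$ in its interior. The following are equivalent:*

*(i) for every $N$, each pair $(\gamma,\mu)$ with all $\mu_j\in\mathcal I$ and $\bar\mu<2$ is admissible for the subdifferential class;*

*(ii) $\mathcal I\subset[4/3,4]$.*

**Proof.** Theorem 1 shows that (ii) implies (i). For the converse, take $N=3$ and $\gamma_1=\gamma_2$.

If $\mathcal I$ contains $\mu'>4$, take $\mu_1=\mu_2=\mu'$, take $\mu_3<2$ in $\mathcal I$, and take $\gamma_3$ close to $1$. Then $\bar\mu<2$, but (Q) fails.

If $\mathcal I$ contains $\mu'<4/3$, take $\mu_1=\mu_2=\mu'$ and take $\mu_3>2$ in $\mathcal I$. In Lemma 7(i), $y_1$ ranges over the circle $|y_1|^2=(2-\mu')\operatorname{Re}y_1+\mu'-1$. Since $|1-\mu'|\le1-\mu'/2\le1$, we may choose $|y_1|=1-\mu'/2$. Put $y_2=\overline{y_1}$ and $y_3=1-\mu_3$. Lemma 7(i) yields the eigenvalue

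$$\Lambda=\frac12\sum_j\gamma_j(y_j-|y_j|)=1-\bar\mu-(1-\gamma_3)\frac{(4-3\mu')^2}{8(2-\mu')} .$$

Choose $\gamma_3$ so that $\bar\mu$ is just below $2$. Then $\Lambda<-1$, and Lemma 7(ii) applies. $\square$

**Corollary 2.** *A step $\lambda_1>0$ occurs in some pair admissible for the subdifferential class if and only if*

$$\lambda_1<\frac{3+\sqrt5}{\|A\|^2}.$$

*For general maximal monotone operators, the corresponding condition is $\lambda_1<4/\|A\|^2$.*

**Proof.** Necessity follows from Lemma 2 and Theorems 2 and 3. For sufficiency take $N=2$.

If $\mu_1\le4$, take $\mu_2=1$ and $\gamma_1$ small. Then (Q) and (11) hold, and so does (H) when $\mu_1<4$.

If $4<\mu_1<3+\sqrt5$, choose the weights so that

$$\frac{\mu_1-4}4<\frac{\gamma_1}{\gamma_2}<\frac1{\mu_1-2}.$$

Then (Q) and (11) hold for small $\mu_2$. $\square$

Subdifferentials and normal cones give the split minimization and split feasibility problems. The next result is therefore immediate from Theorem 1.

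**Corollary 3.** *Let $\phi_j$ on $\mathcal H_1$ and $g_j$ on $\mathcal H_2$ be proper, lower semicontinuous and convex. Suppose that*

$$\Gamma=\bigcap_j\big(\operatorname{argmin}\phi_j\cap A^{-1}(\operatorname{argmin}g_j)\big)\ne\emptyset .$$

*Let $T_j=\operatorname{prox}_{\phi_j}[I-\lambda_jA^*(I-\operatorname{prox}_{g_j})A]$ and $S=I$. Assume (C1), (C2) and*

$$\frac4{3\|A\|^2}\le\lambda_j\le\frac4{\|A\|^2},\qquad\sum_j\gamma_j\lambda_j<\frac2{\|A\|^2}.$$

*Then (1) converges strongly to $\omega^\dagger=P_\Gamma f(\omega^\dagger)$. This includes the mappings $T_j=P_{\mathcal C_j}[I-\lambda_jA^*(I-P_{\mathcal Q_j})A]$ for closed convex sets $\mathcal C_j,\mathcal Q_j$.*

By Theorem 3(b), the larger region can be lost when a nonexpansive mapping is applied after $W$. A fixed point constraint can instead be placed inside the average.

**Corollary 4.** *Let $B_j,K_j$, $j<N$, be as in Theorem 1, with solution set $\Gamma'$. Let $S'$ be nonexpansive with $Fix(S')\cap\Gamma'\ne\emptyset$. In (1), take $S=I$ and $T_N=(I+S')/2$. Assume (C1), (C2), $\mu_j\le4$ for $j<N$, and $\gamma_N+\sum_{j<N}\gamma_jc_j<2$. Then (1) converges strongly to $\omega^\dagger=P_{Fix(S')\cap\Gamma'}f(\omega^\dagger)$.*

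**Proof.** The mapping $(I+S')/2$ is the resolvent of a maximal monotone operator $B_N$ with zero set $Fix(S')$. Apply Theorem 1 with $K_N=0$ and $\mu_N$ small. $\square$

## 4. Numerical Examples

All values below come from closed formulas. In Examples 1 and 2, $\mathcal H_1=\mathcal H_2=\mathbb R^2$, $A=S=I$ and $\beta_j=1$.

**Example 1.** Let $\gamma=(\frac1{12},\frac1{12},\frac56)$ and $\mu=(5,5,\frac43)$. Then $\bar\mu=35/18<2$, but (Q) fails. Take

$$\mathcal C_{1,2}=\mathbb R(1,\pm1),\qquad\mathcal Q_{1,2}=\mathbb R(2,\pm1),\qquad\mathcal C_3=\mathcal Q_3=\mathbb R^2.$$

Then $\Gamma=\{0\}$ and

$$T_1=\begin{bmatrix}1&-1/2\\1&-1/2\end{bmatrix},\qquad T_2=\begin{bmatrix}1&1/2\\-1&-1/2\end{bmatrix},\qquad W=\begin{bmatrix}1&0\\0&3/4\end{bmatrix}.$$

Averaging has created a line of fixed points, although the solution is unique. With $f\equiv(1,0)$ and $x_0=x_1=(1,0)$, the sequence (1) stays at $(1,0)\notin\Gamma$.

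**Example 2.** Let $\gamma=(\frac15,\frac45)$, $\mu=(4,\frac43)$ and $B_2=K_2=0$. This pair satisfies (Q) and (11), but not (H). We compare two problems with $\Gamma=\{0\}$.

(a) Take $\mathcal C_1=\mathbb R(3,2)$ and $\mathcal Q_1=\mathbb R(3,1)$. Then

$$W^n(1,0)=\frac1{47}\Big[\Big(\frac{307}{325}\Big)^n(63,42)-\Big(\frac45\Big)^n(16,42)\Big].$$

(b) Let $B_1$ and $K_1$ be multiplication by $4\mathrm i/7$ and $-\mathrm i/3$. Then $W$ is multiplication by $(323+42\mathrm i)/325$.

**Table 1.** Rounded values of $\|W^n(1,0)\|$ in Example 2.

| $n$ | (a) projections | (b) skew operators |
|---|---|---|
| 1 | 1.002 | 1.002 |
| 10 | 0.830 | 1.022 |
| 100 | $5.40\times10^{-3}$ | 1.247 |
| 1000 | $2.90\times10^{-25}$ | 9.120 |

**Remark 2.** The two problems have the same first step, and it moves away from the solution. The skew operators repeat this expansion at every step, whereas the projections do not. This is why Lemma 5 compares different iterates.

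**Example 3.** Let $\gamma=(\frac29,\frac79)$ and $\mu=(5,\frac14)$. Then

$$\sum_j\frac{\gamma_j}{4-\mu_j}=-\frac2{135},\qquad\sum_j\gamma_jc_j=\frac{31}{16}.$$

By Theorem 1, this pair is admissible for the subdifferential class, although $\lambda_1=5/\|A\|^2$.

## 5. Conclusions

With constant parameters, short steps in algorithm (1) can pay for long ones. For general maximal monotone operators the exact condition is (H). When $S=I$ and the $K_j$ are subdifferentials, the classical bound need only hold for the mean step if all $\mu_j$ lie in $[4/3,4]$, and this interval is maximal. In the same class, the region is known exactly when all $\mu_j\ge4/3$, and the supremum of the usable steps is $(3+\sqrt5)/\|A\|^2$.

We have not determined the exact region for the subdifferential class when some $\mu_j<4/3$: the sufficient condition of Theorem 1 and the necessary condition of Theorem 2 differ there. Weights, steps and resolvent parameters that vary with $n$ are also not covered.
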